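\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Loss Tomography in General Topologies:\\
An Elementary Proof for the Polynomial Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loss tomography infers the loss rates of links from multicast probes. For
independent Bernoulli losses on multicast trees that overlap in whole
subtrees, Zhu and Deng obtained the maximum likelihood estimate from one
polynomial per node. Their argument, like the later proof of Deng, Li, Zhu
and Liu, quotes the theory of exponential families and a separate lemma on
the roots of the polynomial. This paper gives a proof that needs neither.
Assume that, at each internal node, some probe has been seen in two of its
subtrees. The likelihood is a product of one factor per node. Each factor
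attains a maximum because a union is at least as probable as any of its
members, and the maximizer is unique because a telescoping sum is monotone.
Hence the estimate is the unique global maximizer whenever its entries lie
in $[0,1]$, at every sample size and with zero loss rates allowed. The path
formula of Zhu and Deng follows, under the same conditions, for the
path-based likelihood at every node, and for the full likelihood on paths
that cross no earlier joint node. An example shows that this last
restriction cannot be dropped.
\end{abstract}

\section{Introduction}

The links inside a large network are seldom open to direct measurement.
Network tomography \cite{YV96} replaces such measurement by inference. In
loss tomography, sources multicast probes, receivers record which probes
arrive, and the loss rate of each link is estimated from the records.

With one source the probes travel along a tree, and the maximum likelihood
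estimate (MLE) comes from solving one polynomial equation at each internal
node \cite{CDHT99}. A general network is covered by several trees, which
merge at joint nodes. The main result of Zhu and Deng
\cite[Theorem 4, with Theorems 3 and 5]{ZD11} is that one polynomial still
suffices at a joint node. Its coefficients pool the counts of all sources,
it has one admissible root, and that root gives the MLE of the pass rates
from the sources to the node.

The equation itself is easy to guess. The work lies in showing that it has
a root, that the root is unique, and that it gives a global maximum. The
simplest proof that we know is that of Deng, Li, Zhu and Liu \cite{DLZL16}.
It changes parameters twice, applies a theorem on exponential families, and
takes the existence and uniqueness of the root from \cite{CDHT99}.

\subsection{Contribution and Paper Organization}

We argue in the opposite order. Instead of finding a root and showing that
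it is a maximum, we show that a maximum exists and read off the root. The
contributions are as follows.

\begin{enumerate}
\item The proof is self-contained. It uses one substitution, one first
derivative, and the fact that a continuous function on a closed cube has a
maximum. No concavity is needed.
\item It covers more data. We assume that each internal node has a probe
seen in two of its subtrees, and that the estimated rates lie in $[0,1]$.
This is weaker than the conditions of \cite{DLZL16}, which exclude rates
equal to $0$ or $1$. The first assumption is also weaker than that of
\cite{ZD11}, where every set of two or more subtrees must share a probe.
\item It identifies the likelihood that the path formula of \cite{ZD11}
maximizes. When its values are probabilities, the formula maximizes the
path-based likelihood of its node. For the full likelihood it needs a
correction, which we give, on paths that cross an earlier joint node.
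\end{enumerate}

Section \ref{sec:model} reviews earlier work and fixes the model. Section
\ref{sec:lik} factors the likelihood and maximizes each factor. Section
\ref{sec:mle} deduces the link-based and path-based estimators and compares
the proofs. Section \ref{sec:prop}, which the proof does not use, examines
the assumptions. Section \ref{sec:end} concludes.

\section{Related Works and Problem Formulation}
\label{sec:model}

\subsection{Related Works}

C\'aceres, Duffield, Horowitz and Towsley \cite{CDHT99} derived the
polynomial for a single tree, and their Lemma 1 shows that it has one
admissible root. Bu {\it et al.} \cite{BDPT02} treated several trees by the
EM algorithm and by weighted averages. The pooled polynomial appears in
\cite{Zhu10} and \cite{ZD11}, and again in \cite{Zhu16}. All three appeal
to exponential families for maximality.

The closest work is \cite{DLZL16}, and our starting point is taken from it
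and from \cite{ZD11}. Formula (\ref{eq:raw}) below is the likelihood of
\cite{ZD11}. The use of subtree rates as parameters is due to
\cite{DLZL16}, whose $\xi_e$ is our $1-p_e$. Our Lemma \ref{lem:factor} is
their (4.3) grouped by nodes. Our (\ref{eq:local}) is their (5.1), and they
observed that it can be solved one node at a time. We reprove all of this.
The new part is the argument for existence and maximality.

The problem at a single node is older still. The factor (\ref{eq:F}) of an
internal node is the conditional likelihood of a recapture census with
independent samples \cite{F72}, \cite{S72}. Equation (\ref{eq:poly}) is
Darroch's equation \cite{D58} for the population size $n_i/b$. Locating a
maximum by showing that it exists and has only one candidate is, of course,
a standard device.

\subsection{Notation}

The network is a finite directed acyclic graph $(V,E)$ without isolated
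nodes. The sources $S$ are the nodes with no incoming link, and the
receivers $R$ are those with no outgoing link. The remaining nodes form the
set $I$ of internal nodes. Let $d_i$ be the set of links leaving $i$. As
usual, $|d_i|\ge2$ for $i\in I$, since otherwise the rates are not
identifiable.

The part of the network reachable from any one source is a tree, and a node
forwards each probe on all links of $d_i$. Thus two trees that meet share
everything below the meeting point, as in \cite{ZD11}. A \emph{joint node}
is a node with two or more incoming links. Let $S(i)$ be the set of sources
that have a path to $i$.

Source $s$ sends $n_s\ge1$ probes. Link $e$ drops a probe with probability
$\theta_e\in[0,1]$, independently over links and probes. The data list the
receivers reached by each probe, and $P(\theta)$ is the probability of the
data.

For $e=(i,j)$, let $p_e$ be the probability that a probe present at $i$
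reaches some receiver through $e$. For $i\in I$, let $\beta_i$ be the
probability that such a probe reaches some receiver. Set $\beta_i=1$ for
receivers and, as a convention, also for sources. Then
\begin{align}
p_e&=(1-\theta_e)\beta_j, && e=(i,j)\in E, \label{eq:p}\\
\beta_i&=1-\prod_{e\in d_i}(1-p_e), && i\in I. \label{eq:beta}
\end{align}
These relations determine $p=p(\theta)$ from the receivers upward. We
always regard $\beta_i$ as a function of $(p_e)_{e\in d_i}$, and we put
$0^0=1$.

\subsection{Internal View}

A probe is \emph{confirmed} on a link, or at a node, if the link or node
lies on the path from the probe's source to a receiver that saw it. Let
$n_e$ be the number of probes, from all sources, confirmed on $e$. For
$j\notin S$, let $n_j$ be the number confirmed at $j$. These counts are the
internal views of \cite{ZD11}. A probe can enter a node by only one link,
so
\begin{equation}\label{eq:flow}
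n_j=\sum_{e\text{ into }j}n_e,\qquad j\notin S.
\end{equation}
For $e\in d_i$ we have $n_e\le n_i$, and we write $r_e=n_e/n_i$ when
$n_i>0$.

We say that $i\in I$ has an \emph{overlap} if some probe is confirmed on
two links of $d_i$. Equivalently,
\begin{equation}\label{eq:overlap}
\sum_{e\in d_i}n_e>n_i .
\end{equation}
An overlap implies $n_i>0$.

\section{Likelihood Function and Solution}
\label{sec:lik}

\subsection{Likelihood Function}

For $i\in S\cup I$ define
\begin{equation}\label{eq:F}
F_i=\beta_i^{-n_i}\prod_{e\in d_i}p_e^{\,n_e}(1-p_e)^{n_i-n_e}.
\end{equation}
This is a function of $(p_e)_{e\in d_i}$ alone, so no two of the $F_i$
share a variable.

\begin{lemma}\label{lem:factor}
If every $\beta_i$ is positive at $\theta$, then
$P(\theta)=\prod_{i\in S\cup I}F_i$.
\end{lemma}

\begin{IEEEproof}
A probe gives its recorded outcome exactly when it passes every confirmed
link, and reaches no receiver through any unconfirmed link that leaves its
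source or a confirmed node. These events involve disjoint sets of links.
Those of the first kind have probability $1-\theta_e$, and those of the
second kind have probability $1-p_e$. Multiplying over all probes gives
\begin{equation}\label{eq:raw}
P(\theta)=\prod_{e=(i,j)}(1-\theta_e)^{n_e}(1-p_e)^{n_i-n_e}.
\end{equation}
Substitute $1-\theta_e=p_e/\beta_j$. By (\ref{eq:flow}), the total exponent
of $\beta_j$ is $-n_j$.
\end{IEEEproof}

\subsection{Likelihood Equations and Solution}

Suppose that $F_i>0$ and $0<p_e<1$, where $e\in d_i$. We have
$\partial\beta_i/\partial p_e=(1-\beta_i)/(1-p_e)$, both sides being zero
at a source. Hence
\begin{align}
\frac{\partial\log F_i}{\partial p_e}
&=\frac{n_e}{p_e}-\frac{n_i-n_e}{1-p_e}
-\frac{n_i(1-\beta_i)}{\beta_i(1-p_e)}\nonumber\\
&=\frac{n_e\beta_i-n_ip_e}{\beta_i\,p_e(1-p_e)}. \label{eq:score}
\end{align}
For $n_i>0$, the likelihood equations of node $i$ are therefore
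\begin{equation}\label{eq:local}
p_e=r_e\beta_i,\qquad e\in d_i .
\end{equation}
The next lemma is the core of the proof.

\begin{lemma}\label{lem:node}
Let $i\in I$ have an overlap. Then
\begin{equation}\label{eq:poly}
1-b=\prod_{e\in d_i}(1-r_eb)
\end{equation}
has exactly one root $b_i$ in $(0,1]$. Among the points of $[0,1]^{d_i}$
with $\beta_i>0$, the point $\hat p_e=r_eb_i$ is the only solution of
(\ref{eq:local}) and the only maximizer of $F_i$. At this point
$\beta_i=b_i$. The last two statements also hold for $i\in S$, with
$b_i=1$.
\end{lemma}

\begin{IEEEproof}
\emph{A maximizer exists.} For $i\in I$ we have $p_e\le\beta_i$, so
(\ref{eq:overlap}) gives
\begin{equation}\label{eq:bound}
0\le F_i\le\beta_i^{\,(\sum_{e\in d_i}n_e)-n_i}\le\beta_i .
\end{equation}
Thus $F_i$ extends continuously, with value $0$, to the origin, which is
the only zero of $\beta_i$. For $i\in S$, $F_i$ is a polynomial. In both
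cases $F_i$ attains a maximum on the closed cube. The maximum is positive,
since $F_i>0$ in the interior.

\emph{Every maximizer satisfies (\ref{eq:local}).} If $0<p_e<1$, use
(\ref{eq:score}). If $p_e=0$, then $F_i>0$ forces $r_e=0$. If $p_e=1$, then
$\beta_i=1$, and $F_i>0$ forces $r_e=1$.

\emph{There is only one solution.} At a source, (\ref{eq:local}) reads
$p_e=r_e$. Let $i\in I$. A solution with $\beta_i>0$ is determined by the
value of $\beta_i$, and this value is a root of (\ref{eq:poly}) by
(\ref{eq:beta}). In particular, a maximizer supplies a root in $(0,1]$.

Number the links of $d_i$ as $1,\dots,m$ with $r_1,r_2>0$, which the
overlap allows. By the telescoping identity
\[
1-\prod_{k=1}^m(1-x_k)=\sum_{k=1}^m x_k\prod_{l<k}(1-x_l),
\]
equation (\ref{eq:poly}) is equivalent, for $b\neq0$, to
\begin{equation}\label{eq:tel}
\sum_{k=1}^m r_k\prod_{l<k}(1-r_lb)=1 .
\end{equation}
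On $[0,1]$ every term is nonincreasing in $b$, and the second term,
$r_2(1-r_1b)$, is strictly decreasing. So there is no other root in
$(0,1]$.
\end{IEEEproof}

\section{Maximum Likelihood Estimator}
\label{sec:mle}

\subsection{Link-based Estimator}

Suppose that every internal node has an overlap. Take $b_i$ from Lemma
\ref{lem:node}, put $b_i=1$ at receivers, and define
\begin{equation}\label{eq:est}
1-\hat\theta_e=\frac{r_eb_i}{b_j},\qquad e=(i,j).
\end{equation}
This is the link-based estimator of \cite{ZD11}, in which $n_i/b_i$
estimates the number of probes that reached $i$.

\begin{theorem}\label{thm:link}
In the model of Section \ref{sec:model}:
\begin{enumerate}
\item If every internal node has an overlap and $\hat\theta\in[0,1]^E$,
then $\hat\theta$ is the unique maximizer of $P$ on $[0,1]^E$, and
$\beta_i=b_i$ there for all $i$.
\item For any data, a point $\theta\in(0,1)^E$ solves the likelihood
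equation $\nabla\log P=0$ if and only if every internal node has an overlap
and $\theta=\hat\theta$.
\end{enumerate}
In particular, the likelihood equation has at most one solution in
$(0,1)^E$, and such a solution is the MLE.
\end{theorem}

\begin{IEEEproof}
1) Let $M>0$ be the product of the maxima of the $F_i$. If some $\beta_i$
vanishes at $\theta$, then $P(\theta)=0$, because $n_i>0$. Otherwise Lemmas
\ref{lem:factor} and \ref{lem:node} give $P(\theta)\le M$, with equality
exactly when $p(\theta)=\hat p$.

If $p(\theta)=\hat p$, then $\beta_j=b_j$ for all $j$, and (\ref{eq:p})
gives $\theta=\hat\theta$. Conversely, $p(\hat\theta)=\hat p$ by induction
from the receivers upward. Indeed, if $\beta_j=b_j$ at every child $j$ of
$i$, then (\ref{eq:p}) and (\ref{eq:est}) give $p_e=r_eb_i$ on $d_i$, and
so $\beta_i=b_i>0$.

2) The map $\theta\mapsto p$ sends $(0,1)^E$ into $(0,1)^E$. It has the
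smooth left inverse $\theta_e=1-p_e/\beta_j$, so its Jacobian is
invertible. By Lemma \ref{lem:factor} and (\ref{eq:score}), $\theta$ is
stationary exactly when
\begin{equation}\label{eq:stat}
n_e=n_i\,p_e/\beta_i\qquad\text{for all }e=(i,j).
\end{equation}
This holds at $\hat\theta$, since $p(\hat\theta)=\hat p$.

Conversely, assume (\ref{eq:stat}). Going down from the sources with
(\ref{eq:flow}), we see that all counts are positive. For $i\in I$ we have
$\beta_i<\sum_{e\in d_i}p_e$, because the union bound is strict for two or
more independent events of positive probability. Summing (\ref{eq:stat})
over $d_i$ therefore gives (\ref{eq:overlap}). Lemma \ref{lem:node} now
gives $p(\theta)=\hat p$, and so $\theta=\hat\theta$.
\end{IEEEproof}

\subsection{Path-based Estimator}

Fix an internal node $i$, joint or not. For $s\in S(i)$, let $\pi(s,i)$ be
the path from $s$ to $i$, and let $n_i(s)$ be the number of probes of $s$
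confirmed at $i$. Put
\[
A(s,i)=\prod_{e\in\pi(s,i)}(1-\theta_e),\qquad
\hat\gamma_i(s)=\frac{n_i(s)}{n_s}.
\]
For $k\in S(i)$, the equation of \cite[Theorem 4]{ZD11} for $A=A(k,i)$ is
\begin{equation}\label{eq:H}
1-\frac{\hat\gamma_i(k)}{A}
-\prod_{e\in d_i}\Big(1-\frac{\hat\gamma_i(k)\,n_e}{A\,n_i}\Big)=0 .
\end{equation}
Since $\hat\gamma_i(k)/A$ stands for the probability $\beta_i$, a root is
\emph{admissible} if $A\ge\hat\gamma_i(k)$.

The path-based approach treats each path to $i$ as a single link. For each
probe of $S(i)$, it records only the links of $d_i$ on which the probe is
confirmed. The probability of this record is
\begin{align}
P_i={}&\prod_{s\in S(i)}A(s,i)^{n_i(s)}
\big(1-A(s,i)\beta_i\big)^{n_s-n_i(s)}\nonumber\\
&\times\prod_{e\in d_i}p_e^{\,n_e}(1-p_e)^{n_i-n_e}. \label{eq:Pi}
\end{align}
We call $P_i$ the \emph{path-based likelihood}. Its parameters are the
$A(s,i)$ and the $p_e$, $e\in d_i$, each in $[0,1]$. The first line of
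(\ref{eq:Pi}) is the factor that \cite[Theorem 3]{ZD11} attaches to node
$i$. The second line is needed to determine $\beta_i$.

\begin{theorem}\label{thm:path}
Let $i\in I$ have an overlap.
\begin{enumerate}
\item If $\hat\gamma_i(k)>0$, then (\ref{eq:H}) has exactly one admissible
root, namely $\hat\gamma_i(k)/b_i$.
\item The only possible interior stationary point of $P_i$ is
\begin{equation}\label{eq:A}
A(s,i)=\frac{\hat\gamma_i(s)}{b_i},\qquad p_e=r_eb_i .
\end{equation}
If all these values of $A(s,i)$ are at most $1$, then (\ref{eq:A}) is the
unique maximizer of $P_i$, and $\beta_i=b_i$ there.
\item Under the assumptions of part 1 of Theorem \ref{thm:link}, the MLE of
$A(s,i)$ from the full likelihood $P$ is
\begin{equation}\label{eq:Afull}
\frac{1}{b_i}\prod_{e\in\pi(s,i)}r_e .
\end{equation}
This equals $\hat\gamma_i(s)/b_i$ if no joint node lies strictly between
$s$ and $i$.
\end{enumerate}
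\end{theorem}

\begin{IEEEproof}
1) The substitution $b=\hat\gamma_i(k)/A$ turns (\ref{eq:H}) into
(\ref{eq:poly}), and the admissible range into $(0,1]$.

2) Consider the network whose only internal node is $i$, with a link of
pass rate $A(s,i)$ from each $s\in S(i)$ and a link of pass rate $p_e$ to a
separate receiver for each $e\in d_i$. Its likelihood is $P_i$, and its
estimate (\ref{eq:est}) is (\ref{eq:A}). Apply Theorem \ref{thm:link}.

3) Multiply (\ref{eq:est}) along $\pi(s,i)$. The intermediate $b_j$ cancel
and $b_s=1$, which gives (\ref{eq:Afull}). If each intermediate node has
one incoming link, the intermediate counts also cancel, by (\ref{eq:flow}).
The last link then carries only probes of $s$, so the product of the $r_e$
is $n_i(s)/n_s$.
\end{IEEEproof}

Theorems \ref{thm:link} and \ref{thm:path} contain the main result of
\cite{ZD11}. The common denominator in (\ref{eq:A}) is the consistency
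condition of their Theorem 3. The polynomial is that of their Theorem 4.
Uniqueness and maximality are the conclusions they draw from their Theorem
5. With one source we recover the estimator of \cite{CDHT99}.

\subsection{Similarity and Difference from Previous Proofs}

The proof in \cite[Sections 3--5]{DLZL16} has five steps:
\begin{enumerate}
\item writing the likelihood in the parameters $\xi=1-p$;
\item differentiating it in these parameters;
\item passing to a third parameter system $\psi$, in which the likelihood
is a natural exponential family, and transferring stationary points and
maximizers to that system;
\item quoting the theorem that the likelihood equation of such a family has
at most one solution, and that it is the MLE;
\item quoting \cite[Lemma 1]{CDHT99} for the existence and uniqueness of
the root.
\end{enumerate}
We keep the first two steps, as Lemma \ref{lem:factor} and
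(\ref{eq:score}). The last three, including the proofs of both quoted
results, are replaced by Lemma \ref{lem:node}. There the bound
(\ref{eq:bound}) yields the maximum and the root together, and
(\ref{eq:tel}) makes both unique.

Working on the closed cube also removes the condition $0<n_e<n_i$ of
\cite{DLZL16}. That condition fails, for instance, as soon as one link to a
receiver loses no probe.

\section{Properties of the Estimator}
\label{sec:prop}

\subsection{Remarks on the Assumptions}

Two restrictions in our theorems are not spelled out in
\cite[Theorem 4]{ZD11}. The result is false without them, even for data
that meet the condition imposed there.

\emph{The estimate must be a probability.} Join two sources to one internal
node with two receivers. Let each source send three probes, seen by both
receivers, by the first only, and by the second only. Both outgoing links
have $r_e=2/3$, so $b_i=3/4$. Since $\hat\gamma_i(k)=1$, the root of
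(\ref{eq:H}) is $4/3$. The same restriction appears in \cite{DLZL16}, and
in \cite[Theorem 5]{ZD11} as the assumption that a solution exists in the
parameter space.

\emph{Below an earlier joint node, the full likelihood requires
(\ref{eq:Afull}).} Take sources $1,2,3$, receivers $x,y,z$, and the links
\[
(1,j),\ (2,j),\ (j,x),\ (j,i),\ (3,i),\ (i,y),\ (i,z).
\]
Let each source send $32$ probes, and let every outcome occur exactly as
often as expected when all $\theta_e=1/2$. These frequencies are integers,
since no tree has more than five links. Then (\ref{eq:stat}) holds at that
$\theta$, so it is the MLE. It gives $A(1,i)=1/4$ and $b_i=3/4$.

Now exchange the outcome of a probe of source $1$ seen only by $x$ with
that of a probe of source $2$ seen only by $y$. No $n_e$ changes, so
neither $P$ nor $b_i$ changes. However, $\hat\gamma_i(1)$ rises from $6/32$
to $7/32$, and the root of (\ref{eq:H}) becomes $7/24\ne1/4$.

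\emph{One overlap is enough.} In the other direction, the requirement that
every set of subtrees share a probe can be dropped, although
\cite[Theorem 1]{Zhu11} states that it is necessary. Take one source, one
internal node and receivers $x,y,z$. Let three probes be seen by $\{x,y\}$,
by $\{z\}$ and by no receiver. Then $b_i=3-\sqrt5$, which exceeds
$\hat\gamma_i(s)=2/3$, so Theorem \ref{thm:link} applies.

\subsection{Large Sample Behavior}

The assumptions of Theorem \ref{thm:link} hold once enough probes have been
sent. This recovers \cite[Theorem 1]{DLZL16}.

\begin{corollary}
Let the true $\theta$ lie in $(0,1)^E$, and let every $n_s\to\infty$. With
probability one, $\hat\theta$ is eventually defined, lies in $(0,1)^E$ and
is the unique MLE, and $\hat\theta\to\theta$.
\end{corollary}

\begin{IEEEproof}
For $e\in d_i$, the ratio $r_e$ is a weighted average of the corresponding
ratios of the single sources. By the strong law of large numbers, each of
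these tends to $p_e/\beta_i$. For $i\in I$ the limits sum over $d_i$ to
more than $1$, so $i$ eventually has an overlap.

Every limit point of $b_i$ solves (\ref{eq:tel}) with the limiting
coefficients, and so does $\beta_i$. Strict monotonicity on $[0,1]$ gives
$b_i\to\beta_i$. Hence $1-\hat\theta_e\to p_e/\beta_j=1-\theta_e$ for
$e=(i,j)$, and Theorem \ref{thm:link} eventually applies.
\end{IEEEproof}

\section{Conclusion}
\label{sec:end}

In terms of the pass rates of subtrees, the likelihood is a product of node
factors with no common variable. One probe seen in two subtrees makes the
factor of an internal node continuous on a closed cube, so that it has a
maximum. The first-order conditions then give the polynomial of Zhu and
Deng, and a monotone sum shows that its admissible root is unique. When the
resulting link rates lie in $[0,1]$, they maximize every factor at once and
are therefore the unique MLE.

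\begin{thebibliography}{99}

\bibitem{YV96}
Y.~Vardi, ``Network tomography: Estimating source-destination traffic
intensities from link data,'' \emph{J. Amer. Statist. Assoc.}, vol.~91,
pp.~365--377, 1996.

\bibitem{CDHT99}
R.~C\'aceres, N.~G. Duffield, J.~Horowitz, and D.~Towsley,
``Multicast-based inference of network-internal loss characteristics,''
\emph{IEEE Trans. Inform. Theory}, vol.~45, pp.~2462--2480, 1999.

\bibitem{ZD11}
W.~Zhu and K.~Deng, ``Loss tomography from tree topologies to general
topologies,'' arXiv:1105.0054, 2011.

\bibitem{DLZL16}
K.~Deng, Y.~Li, W.~Zhu, and J.~S. Liu, ``Fast parameter estimation in loss
tomography for networks of general topology,'' \emph{Ann. Appl. Statist.},
vol.~10, pp.~144--164, 2016. Numbering follows arXiv:1510.07158.

\bibitem{BDPT02}
T.~Bu, N.~Duffield, F.~Lo~Presti, and D.~Towsley, ``Network tomography on
general topologies,'' in \emph{Proc. ACM SIGMETRICS}, 2002.

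\bibitem{Zhu10}
W.~Zhu, ``Loss rate inference in multi-sources and multicast-based general
topology,'' arXiv:1009.2557, 2010.

\bibitem{Zhu16}
W.~Zhu, ``Loss tomography in general topology,'' arXiv:1603.07825, 2016.

\bibitem{F72}
S.~E. Fienberg, ``The multiple recapture census for closed populations and
incomplete $2^k$ contingency tables,'' \emph{Biometrika}, vol.~59,
pp.~591--603, 1972.

\bibitem{S72}
L.~Sanathanan, ``Estimating the size of a multinomial population,''
\emph{Ann. Math. Statist.}, vol.~43, pp.~142--152, 1972.

\bibitem{D58}
J.~N. Darroch, ``The multiple-recapture census: I. Estimation of a closed
population,'' \emph{Biometrika}, vol.~45, pp.~343--359, 1958.

\bibitem{Zhu11}
W.~Zhu, ``Fitting a model to data in loss tomography,'' arXiv:1107.3879,
2011.

\end{thebibliography}

\end{document}
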